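# The Exact Head Cost of XOR and Input Negation in One-Layer Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The head complexity $H^\ast(f)$ counts the heads that one attention layer needs to make a Boolean feature $f$ linearly decodable. We ask how this count behaves when features are combined. Parity, symmetric functions, and threshold degree all suggest that heads add under XOR. We show that they do not: for $k\ge l\ge1$, the XOR of a $k$-head function and an $l$-head function needs exactly $2^{k+l}-2^k$ heads in the worst case. We determine the corresponding value for every Boolean connective. In particular, XOR with one linear threshold function can raise the head complexity of an explicit $n$-bit function from $O(\log n)$ to $n^{\Omega(1)}$. We also show that negating some input bits can raise the count from $k$ to $2^k-1$, and no further. The lower bounds allow arbitrary positional embeddings, width, and precision.

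**Keywords:** expressivity, multi-head attention, head complexity, partial derivatives.

## 1 Introduction

Interpretability studies often describe a computation as a combination of simpler features. To turn such a description into a statement about model size, we need to know how the cost of the combination depends on the costs of its parts. Viswanathan et al. (2026) measure this cost by head complexity and show that each head contributes one ratio of affine functions. Their work began with a parity feature distributed across heads, which makes XOR the first combination to examine.

The available evidence points to an additive rule. Parity of $r$ bits needs $r$ heads. For symmetric $f$ and $g$ on the same inputs, their exact characterization implies $H^\ast(f\oplus g)\le H^\ast(f)+H^\ast(g)$. Their general lower bound, threshold degree, is additive under XOR on disjoint inputs (O'Donnell and Servedio, 2010).

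**Related work.** Hsu and Xu (2026) characterize symmetric functions without positional embeddings. Rajaraman et al. (2026) settle parity, prove a counting lower bound, and simulate $k$ heads with joint token-position embeddings by $O(n^k)$ heads with additive embeddings. Viswanathan et al. (2026) give a ten-bit function of threshold degree two that needs at least three heads. Appendix B compares these results with ours and credits the techniques we use.

These results leave a basic question unanswered:

> If we know how many heads each of several features needs, how many heads can a Boolean combination of them need?

## 2 Results

**Setup.** The model is one softmax attention layer on $n$ bits, with additive token and positional embeddings and a linear threshold readout at a fixed query token. We use it only through its normal form.

An *atom* is a ratio $A/B$ of affine functions such that $B>0$ on $\{0,1\}^n$ and the slopes of $B$ are all positive, all negative, or all zero. In the last case, the slopes of $A$ obey the same restriction. By Theorem 1 of Viswanathan et al. (2026), $H^\ast(f)$ is the least number of atoms for which

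$$f(\mathbf x)=1\iff c+\sum_{i=1}^H\frac{A_i(\mathbf x)}{B_i(\mathbf x)}>0 .\tag{1}$$

In the *joint* model of Rajaraman et al. (2026), every token-position pair has its own embedding. Its head complexity $H^{\rm joint}(f)\le H^\ast(f)$ is given by (1) with $B_i>0$ as the only condition. Indeed, every head contributes such a ratio. Conversely, one-hot embeddings realize any such ratio after the minimum of $B_i$ is spread evenly over the positions.

By perturbing $c$, we always assume that the score in (1) is nonzero on the cube. When $H\ge1$, we absorb $c$ into $A_1$.

**Definition 1 (Mean-ratio function).** Let $m$ be even. A *register* has $m$ levels, numbered $0,\dots,m-1$, each containing $m$ bits. Its value is the sum of its bits, with weight $2^{-\ell}$ at level $\ell$. The function $g_{k,m}$ reads $4k$ registers with values $a_h,a_h',b_h,b_h'$, and

$$g_{k,m}=1\iff\sum_{h=1}^k\frac{a_h+a_h'}{1+b_h+b_h'}>k .$$

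We have $H^\ast(g_{k,m})\le k$: raise the threshold slightly, and then add a sufficiently small positive multiple of $\sum_i x_i$ to each denominator. The function $g_{1,m}$ is a linear threshold function.

### 2.1 Exact Head Complexity of XOR

For $r\ge2$ and $k_1\ge\dots\ge k_r\ge1$, put

$$K=\sum_{j=1}^r k_j,\qquad X=2^{k_1-1}\prod_{j=2}^r\left(2^{k_j+1}-2\right).$$

Throughout, $C$ denotes a sufficiently large absolute integer.

**Theorem 1 (Exact XOR law).** *If $H^\ast(f_j)\le k_j$ for every $j$, then*

$$H^\ast(f_1\oplus\dots\oplus f_r)\le X .$$

*For every even $m\ge2^{CK}$, the function $f=g_{k_1,m}\oplus\dots\oplus g_{k_r,m}$ on disjoint inputs satisfies*

$$H^\ast(f)=H^{\rm joint}(f)=X .$$

For example, two features of two heads each can need twelve heads together. The XOR of $r$ one-head features can need $2^{r-1}$.

**Corollary 1 (One extra feature).** *For $m=2^{C(k+1)}$, the function $g_{k,m}\oplus g_{1,m}$ has $n=2^{\Theta(k)}$ inputs and needs exactly $2^k=n^{\Omega(1)}$ heads. Its two parts need $O(\log n)$ heads and one head.*

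XOR is the only way of combining features for which a finite law exists.

**Corollary 2 (All connectives).** *Let $G:\{0,1\}^r\to\{0,1\}$ depend on all $r\ge2$ arguments. The supremum of $H^\ast(G(f_1,\dots,f_r))$ subject to $H^\ast(f_j)\le k_j$ is $X$ if $G$ is parity or its complement. Otherwise it is infinite.*

The second case follows from known lower bounds for intersections of halfspaces. Appendix C.6 gives the reduction.

#### 2.1.1 Why the formula holds

**Upper bound.** Clearing the denominators of the $j$th score gives a polynomial $F_j$, and the sign of $\prod_jF_j$ determines the XOR. We recover this product as a finite difference of $X$ atoms whose denominators are all close to one another. Appendix C.1 gives the construction.

**Lower bound.** The partial derivatives of $A/B$ of any fixed order $d\ge1$ lie in the span of $B^{-d}$ and $AB^{-d-1}$. Those of an $H$-head score therefore span at most $2H$ dimensions. For a product of two atoms in independent variables, this dimension grows without bound with $d$, so the scores of the parts cannot simply be multiplied. We show that a score for the XOR degenerates to a function with a single pole, and that the derivatives of this function span at least $2X$ dimensions.

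The main difficulty is that a representation prescribes only signs at Boolean points, while derivatives depend on values at real points. Positional embeddings can treat every bit differently, and averaging over permutations would destroy the head count. We overcome this by fixing $O(H^3)$ carefully chosen bits. Appendices C.2–C.5 give the proof.

### 2.2 Exact Cost of Negating Inputs

The slope condition in an atom distinguishes $0$ from $1$ at each position. We next measure what this condition costs. Let $\bar g_{k,m}$ be $g_{k,m}$ with the input bits of the primed registers negated.

**Theorem 2 (Exact negation law).** *Every Boolean function satisfies $H^\ast(f)\le2^{H^{\rm joint}(f)}-1$. For $k\ge1$ and every even $m\ge2^{Ck}$,*

$$H^\ast(g_{k,m})=H^{\rm joint}(\bar g_{k,m})=k,\qquad H^\ast(\bar g_{k,m})=2^k-1 .$$

Negating inputs does not change $H^{\rm joint}$. Hence $2^k-1$ is the exact worst-case cost both of negating inputs of a $k$-head function and of simulating $k$ joint heads. Appendix C proves the two theorems together.

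## 3 Discussion

### 3.1 Significance of result

Head counts measured for individual features can underestimate the count for their combination exponentially. With additive embeddings, the count also depends exponentially on an arbitrary labeling convention. Threshold degree detects neither effect: it is at most $K$ for the functions in Theorem 1 and at most $k$ for those in Theorem 2.

### 3.2 Limitations

The hard functions have a number of inputs polynomial in their head complexity, and we have not optimized $C$. They do not solve the problem, posed by Rajaraman et al. (2026), of finding an explicit function that needs exponentially many heads in $n$. The results concern exact representation, and the lower bounds use inputs very close to the decision boundary. The proofs have not been machine-checked.

## A References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
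- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- W. Buczyńska and J. Buczyński. Apolarity, border rank, and multigraded Hilbert scheme. *Duke Math. J.*, 2021.
- M. Forbes, A. Shpilka, I. Tzameret, and A. Wigderson. Proof complexity lower bounds from algebraic circuit complexity. *CCC*, 2016.
- D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
- A. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1996.
- R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.
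- R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.
- K. Viswanathan, P. Dimitrov, S. Rocca, and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

## B Relation to Earlier Work

**Head complexity.** The exact values for parity and symmetric functions in the three attention papers above equal the threshold degree. Ours exceed it exponentially. On Boolean inputs, Theorem 2 replaces the $O(n^k)$ simulation of Rajaraman et al. by a bound that is independent of $n$ and optimal for every $k$. We know of no earlier result on the worst-case head cost of XOR.

**Techniques.** Counting partial derivatives is the method of Nisan and Wigderson (1996), and Forbes et al. (2016) use extremal monomials to prove lower bounds for all multiples of a polynomial. Degenerating along symmetries of the target is in the spirit of border apolarity (Buczyńska and Buczyński, 2021). Lemma 1 adapts the amplification argument of Beigel (1994). Lemma 2 uses maximum-volume bases as in Awerbuch and Kleinberg (2008), whose volume argument Hsu and Xu adapt to a different attention problem. The isolation step in Lemma 3 follows Klivans and Spielman (2001). The upper bounds rest on the classical polarization identity.

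## C Proofs of the Main Results

### C.1 Upper Bounds

For affine functions $N_h,D_h$ and an index set $T$, write

$$N_T=\sum_{h\in T}N_h,\qquad D_T=\sum_{h\in T}D_h,\qquad F_T=\sum_{h\in T}N_h\prod_{h'\in T\setminus\{h\}}D_{h'} .$$

When all $D_h>0$, the polynomial $F_{[k]}$ has the sign of $\sum_{h\le k}N_h/D_h$. Expanding $\prod_{h\in I}(e^{\theta D_h}-1)$, and differentiating it in the direction $D_h\mapsto D_h+\eta N_h$, gives

$$\begin{aligned}\sum_{T\subseteq I}(-1)^{|I\setminus T|}e^{\theta D_T}&=\theta^{|I|}\prod_{h\in I}D_h+\cdots,\\ \sum_{T\subseteq I}(-1)^{|I\setminus T|}N_Te^{\theta D_T}&=\theta^{|I|-1}F_I+\cdots,\end{aligned}\tag{2}$$

where the dots denote higher powers of $\theta$. For affine $A_i,L_i$ and affine $Z>0$, comparing Taylor coefficients shows that

$$\sum_iA_ie^{\theta L_i}=\theta^dp+\cdots\quad\Longrightarrow\quad\sum_i\frac{A_i}{Z-\lambda L_i}=\frac{d!\,\lambda^dp}{Z^{d+1}}+O(\lambda^{d+1}).\tag{3}$$

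If the slopes of $Z$ have a common strict sign, each term $A_i/(Z-\lambda L_i)$ is an atom for small $\lambda>0$.

**From joint heads to additive heads.** Let $\sum_{h\le k}N_h/D_h$ be a joint score with $k\ge1$. Apply (3) to the second identity in (2), with $I=[k]$ and $Z=1+\sum_ix_i$. The term $T=\emptyset$ vanishes. For small $\lambda$, the remaining $2^k-1$ atoms have a sum with the sign of $F_{[k]}$ on the cube. The case $k=0$ is trivial. This proves the upper bound in Theorem 2.

**XOR.** Regard all $f_j$ as functions of the same bits, and write their scores as $\sum_{h\le k_j}N_{jh}/D_{jh}$, padding with zero terms. After a small perturbation that preserves the signs of the scores, the slopes of $D_{11}$ have a common strict sign. For $j\ge2$, let

$$F_j^\eta=\frac1\eta\Big(\prod_h(D_{jh}+\eta N_{jh})-\prod_hD_{jh}\Big).$$

Fix $\eta>0$ so small that each $F_j^\eta$ has the sign of the $j$th score. Apply the first identity in (2) to both products. The two terms with $T=\emptyset$ cancel, so $\theta^{k_j}F_j^\eta$ is the leading term of a real combination of $2^{k_j+1}-2$ exponentials. Multiplying over $j\ge2$ gives

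$$\sum_iw_ie^{\theta L_i}=\theta^{K-k_1}p+\cdots,\qquad p=\prod_{j\ge2}F_j^\eta,$$

with $\prod_{j\ge2}(2^{k_j+1}-2)$ terms. Put $I=\{2,\dots,k_1\}$ and drop the index $j=1$. By (2) and (3),

$$\sum_{T\subseteq I}\sum_i(-1)^{|I\setminus T|}w_i\frac{N_1+(K-1)\lambda N_T}{D_1-\lambda(D_T+L_i)}=(K-1)!\,\lambda^{K-1}\frac{\big(N_1\prod_{h\in I}D_h+D_1F_I\big)p}{D_1^K}+O(\lambda^K).$$

The expression in large parentheses is $F_{[k_1]}$. For small $\lambda$, the left side is therefore a sum of $X$ atoms with the sign of the product of the scores. This sum or its negative represents the XOR.

### C.2 Setting for the Lower Bounds

Let $f=\bigoplus_{j\le r}g_{k_j,m}$ be represented by $S=\sum_{i\le H}A_i/B_i$, where $H\ge1$, $K\le H+1$, and every $B_i$ is positive on the cube. We treat two cases together.

- *XOR case:* $r\ge2$.
- *Negation case:* $r=1$ and $K=k$. Each $B_i$ has nonnegative slopes on the unprimed registers and nonpositive slopes on the primed registers, or the reverse.

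**Proposition 1.** *There is an absolute constant $C_0$ such that, if $m\ge(H+1)^{C_0}$, then $H\ge X$ in the XOR case and $H\ge2^k-1$ in the negation case.*

**Deducing the theorems.** A joint representation of the XOR with fewer than $X$ heads can be padded to $H=X-1$. Since $K\le X\le4^K$, this contradicts Proposition 1 when $C\ge2C_0$.

An additive representation of $\bar g_{k,m}$ gives a representation of $g_{k,m}$ as in the negation case. For $k\ge2$, take $H=2^k-2$. For $k=1$, note that the function is nonconstant. Thus $H^\ast(\bar g_{k,m})\ge2^k-1$. The upper bound then forces $k\le H^{\rm joint}(\bar g_{k,m})\le H^\ast(g_{k,m})\le k$, which completes Theorem 2.

**Size conventions.** A quantity is *tame* if it is at most $m^{(H+1)^c}$ for an absolute constant $c$ independent of $C_0$. We write $\alpha\lesssim\beta$ when $\alpha$ is at most a tame multiple of $\beta$. Put

$$\varepsilon=2^{-m/\log_2(20H^2)} .$$

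For large enough $C_0$, every tame multiple of $\varepsilon$ that occurs below is less than $1/4$. We may also assume that $m$ exceeds any fixed polynomial in $H$.

**Coordinates.** Let $\mathbf u\in\mathbb R^{4K}$ list the register values, and introduce a homogenizing variable $z$, equal to $1$ on inputs. Define

$$D_{jh}=z+b_{jh}+b'_{jh},\qquad N_{jh}=a_{jh}+a'_{jh}-D_{jh},\qquad y=\big(z,(a_{jh}),(b_{jh})\big).$$

Then $(N,D,y)$ is a system of $s=4K+1$ linear coordinates. Set

$$t_{jh}=N_{jh}/D_{jh},\qquad\sigma_j=\sum_ht_{jh},\qquad\tau=(t_{jh})_{h\ge2}.$$

The $j$th part of $f$ equals one exactly when $\sigma_j>0$.

A form of degree at most $H$ in $(N,D,y)$ is also a polynomial in $(\sigma,\tau,D,y)$. Let $\|\cdot\|$ be the sum of the absolute values of its coefficients in the latter variables. This norm agrees up to tame factors with the corresponding norms in $(t,D,y)$, $(N,D,y)$, and $(\mathbf u,z)$.

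### C.3 From Boolean Signs to Real Values

Let $\Psi=S\prod_iB_i$, a polynomial of degree at most $H$ on $\mathbb R^n$. It depends only on $W\mathbf x$, where $W:\mathbb R^n\to\mathbb R^{2H}$ collects the linear parts of the $A_i$ and $B_i$.

Choose an input with $m/2$ ones in every level. Let $\mathbf x^0$ maximize $|\Psi|$ in the Hamming ball of radius $H$ around it, and rescale $S$ so that $|\Psi(\mathbf x^0)|=1$. The multilinear expansion of $\Psi$ about the center has at most $(n+1)^H$ terms. Each coefficient is an alternating sum of at most $2^H$ values in the ball. Hence $|\Psi|\lesssim1$ on the whole cube. The register values $\mathbf u^0$ of $\mathbf x^0$ lie within $H+1$ of $m$.

**Lemma 1 (Small values on the boundary).** *Suppose that a Boolean input $\mathbf x$ has at least $m/5$ zeros and $m/5$ ones in every level, and that $\sigma_j(\mathbf x)=0$ for some $j$. Then $|\Psi(\mathbf x)|\lesssim\varepsilon$.*

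*Proof.* We use the Ehlich–Zeller and Rivlin–Cheney inequality (see Nisan and Szegedy, 1994). If a univariate polynomial $\phi$ satisfies $|\phi|\le2$ on $\{0,\dots,L\}$ and $|\phi'|\ge1$ somewhere in $[0,L]$, then $\deg\phi\ge\sqrt{L/5}$. Choose a power of two $L$ with $5H^2<L\le10H^2$.

We modify only register $a_{j1}$, so only the $j$th part of $f$ can change. Visit its levels of weight $\omega=2^{1-m}(2L)^i\le1$ for $i=0,1,\dots$. We maintain $|D_{j1}\sigma_j|<\omega$ at the start of each visit, which holds initially.

At the current level, select $L$ zeros if $\sigma_j\le0$, and $L$ ones otherwise. Flipping any one selected bit changes $f$. Let $\phi(d)$ be the average of $\Psi$ over all ways of flipping $d$ selected bits, divided by the current value of $\Psi$. By symmetrization (Minsky and Papert, 1969), $\phi$ is a polynomial of degree at most $H$. Since $\phi(0)=1$ and $\phi(1)<0$, the inequality shows that some nonempty set of flips at least doubles $|\Psi|$. After these flips, $|D_{j1}\sigma_j|\le L\omega$, so the invariant holds at the next visit.

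There are at least $m/\log_2(2L)$ visits, and $|\Psi|\lesssim1$ at the end. ∎

Let $U=[1.05m,1.15m]^{4K}$.

**Lemma 2 (A real section).** *There is an affine map $\xi:\mathbb R^{4K}\to\mathbb R^n$ such that:*

1. *$\xi(\mathbf u^0)=\mathbf x^0$ and $\xi(U)\subseteq[0,1]^n$.*
2. *Each $\partial\xi/\partial u_\iota$ is nonnegative and supported on register $\iota$.*
3. *$|\Psi(\xi(\mathbf u))|\lesssim\varepsilon$ whenever $\mathbf u\in U\cap2^{1-m}\mathbb Z^{4K}$ and some $\sigma_j(\mathbf u)=0$.*

*Proof.* **Pinning bits.** A *move* is a vector $\mathbf v$ with at most three nonzero entries such that $\mathbf x^0+\mathbf v$ is Boolean and has register values $\mathbf u^0$. Let $J=H(H+1)/2$, and let $\mathcal M_1$ be the set of all moves. For $\nu=1,\dots,J$, choose $E_\nu\subseteq\mathcal M_\nu$ whose image under $W$ is a maximum-volume basis of the span of $W\mathcal M_\nu$. Let $\mathcal M_{\nu+1}$ consist of the moves in $\mathcal M_\nu$ whose supports avoid those of $E_\nu$. By Cramer's rule,

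$$\text{each vector of }W\mathcal M_\nu\text{ is a combination of }WE_\nu\text{ with coefficients in }[-1,1].\tag{4}$$

Call a bit *pinned* if it is used by some $E_\nu$, and *free* otherwise. At most $6HJ\le6H^3$ bits are pinned. Every level of $\mathbf x^0$ thus has at least $2m/5$ free zeros and $2m/5$ free ones. The moves on free bits are exactly those in $\mathcal M_{J+1}$.

**Defining the map.** Let $\bar{\mathbf e}_\iota$ be the average of the unit vectors of the free zeros at level $0$ of register $\iota$. Set

$$\xi(\mathbf u)=\mathbf x^0+\sum_\iota(u_\iota-u^0_\iota)\,\bar{\mathbf e}_\iota .$$

On $U$ we have $0\le u_\iota-u^0_\iota\le m/5$, so the first two properties hold.

Fix $\mathbf u$ as in the third property. Using the binary expansion of each $u_\iota-u^0_\iota$, flip at most $m/5$ free zeros per level to obtain a Boolean input $\mathbf x$ with register values $\mathbf u$. The vector $\mathbf w=\xi(\mathbf u)-\mathbf x$ is supported on free bits, changes no register value, and satisfies $\|\mathbf w\|_1\le n$.

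**Decomposing the difference.** For free bits $i,i'$ in one level, $\mathbf e_i-\mathbf e_{i'}$ is a signed sum of at most two free moves. Turning on two bits at level $\ell+1$ and turning off one at level $\ell$ is also a move. So if $i$ and $i'$ are free bits at levels $\ell+1$ and $\ell$ of one register, then $2\mathbf e_i-\mathbf e_{i'}$ is a signed sum of at most seven free moves.

Fix a free bit $i_0$ at level $0$ of each register. For any free bit $i$ at level $\ell$ of that register, telescoping writes $\mathbf e_i-2^{-\ell}\mathbf e_{i_0}$ as a combination of free moves with total absolute coefficient at most seven. Sum these vectors with weights $w_i$. The $\mathbf e_{i_0}$ corrections cancel because $\mathbf w$ changes no register value. Thus $\mathbf w$ is a combination of free moves with total absolute coefficient at most $7n$.

**Bounding the polynomial.** Write $\Psi(\mathbf x+\mathbf v)=\sum_{d\le H}q_d(\mathbf v,\dots,\mathbf v)$, where $q_d$ is a symmetric $d$-linear form that depends only on the $W$-images of its arguments. Let $q_{\le d}$ be the sum of the terms of degree at most $d$.

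A *test vector of stage $\nu$* is a sum of at most one move from each of $E_\nu,\dots,E_J$. Adding one to $\mathbf x$ gives an input covered by Lemma 1. Hence $|q_{\le H}|\le\varepsilon_H$ on test vectors of stage $1$, for some $\varepsilon_H\lesssim\varepsilon$.

Suppose that $|q_{\le d}|\le\varepsilon_d$ on test vectors of stage $\nu$. For $\mathbf v_i\in E_{\nu+i-1}$, polarization gives

$$d!\,q_d(\mathbf v_1,\dots,\mathbf v_d)=\sum_{T\subseteq[d]}(-1)^{d-|T|}q_{\le d}\Big(\sum_{i\in T}\mathbf v_i\Big).$$

By (4) and multilinearity, $|q_d|\le(4H)^d\varepsilon_d$ whenever all arguments lie in $\mathcal M_{\nu+d}$. Test vectors of stage $\nu+d$ are sums of at most $J$ such moves. On them, therefore,

$$|q_{\le d-1}|\le\varepsilon_{d-1}:=\big(1+(4HJ)^d\big)\varepsilon_d .$$

Running this step for $d=H,\dots,1$ uses exactly the $J$ sets $E_\nu$. It gives $\varepsilon_d\le(8HJ)^{H^2}\varepsilon_H$ for every $d$ and bounds every $q_d$ on free moves. Consequently,

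$$|\Psi(\mathbf x+\mathbf w)|\le\sum_{d\le H}(28Hn)^d\varepsilon_d\lesssim\varepsilon. \qquad∎$$

**The resulting rational function.** Let $P$ be the degree-$H$ homogenization of $\Psi\circ\xi$. Let $\hat B_i$ be the linear homogenization of $B_i\circ\xi$, and put $Q=\prod_i\hat B_i$. For a rational function $R$, let $\rho(R)$ be the dimension of the real span of its partial derivatives of order exactly $2H$. Set $Q_0=Q|_{N=0}$ in the XOR case and $Q_0=Q|_{N=D=0}$ in the negation case. We claim that

$$\rho(P/Q)\le2H,\qquad\big\|P|_{\sigma_j=0}\big\|\lesssim\varepsilon\|P\|\ \text{ for every }j,\qquad\|Q\|\lesssim\|Q_0\| .\tag{5}$$

The first bound holds because $P/Q$ is a sum of $H$ ratios of linear forms, each contributing at most two dimensions.

For the second bound, $|P(\mathbf u^0,1)|=1$ gives $1\lesssim\|P\|$. Put $z=1$ and $\sigma_j=0$. Let $m_0=\lceil1.1m\rceil$, and let $\kappa$ be the least power of two with $\kappa\ge m^2$. Consider the product grid on which

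- the other entries of $y$ range over $m_0+\{0,\dots,H\}$,
- the entries of $D$ range over $2m_0+\{0,\dots,H\}$,
- the remaining entries of $(\sigma,\tau)$ range over $\kappa^{-1}\{0,\dots,H\}$.

On this grid every entry of $N$ has absolute value at most one. All register values lie in $\kappa^{-1}\mathbb Z$ and within $H+1$ of $m_0$, so Lemma 2 applies. Lagrange interpolation in at most $s$ variables, of degree at most $H$ in each, loses only a tame factor. Setting $z=1$ does not change the norm, by homogeneity in $(D,y)$. This proves the second bound.

For the third bound, write $\hat B_i=\beta_0z+\sum_\iota\beta_\iota u_\iota$. We first show that restricting $\hat B_i$ loses at most a factor $m^{O(1)}$ in norm.

- In the XOR case, let $\mathbf u^\ast$ have $a_{jh}=1.1m+1$ and all other entries $1.1m$. Then $N(\mathbf u^\ast,1)=0$. Positivity on $U$ gives $\hat B_i(\mathbf u^\ast,1)\ge\sum_\iota|\beta_\iota|$, and hence also $|\beta_0|\le(2m+1)\hat B_i(\mathbf u^\ast,1)$. Since $\hat B_i(\mathbf u^\ast,1)\le3m\|\hat B_i|_{N=0}\|$, the assertion follows.
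- In the negation case, $N=D=0$ means $a'=-a$ and $b'=-z-b$. Primed and unprimed coefficients have opposite signs, so they add in absolute value under this substitution. The coefficient of $z$ changes by at most $\sum_\iota|\beta_\iota|$. The restricted form thus has norm at least $\frac12(|\beta_0|+\sum_\iota|\beta_\iota|)$.

Finally, linear forms in at most $s$ variables satisfy $\|\prod_{i\le H}L_i\|\ge s^{-H}\prod_i\|L_i\|$. This holds because Mahler measure is multiplicative, is at most the coefficient norm, and is at least the largest absolute coefficient of a linear form. Applying it to the restricted forms completes (5).

### C.4 Degeneration

**Lemma 3.** *There are forms $P_\ast,Q_\ast$ of degree $H$ in $(N,D,y)$ such that:*

1. *$P_\ast$ is $\prod_j\sigma_j^{e_j}$ times a monomial in $(D,y)$, with every $e_j\ge1$.*
2. *$Q_\ast$ is a monomial in $(D,y)$, and in $y$ alone in the negation case.*
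3. *$\rho(P_\ast/Q_\ast)\le2H$.*

*Proof.* In the variables $(\sigma,\tau,D,y)$, we may scale an entry of $D$ or $y$, scale $\sigma_j$ together with the entries of $\tau$ belonging to $j$, or translate $\tau$. Each operation is an invertible linear substitution in $(N,D,y)$, so it preserves $\rho$. Each also commutes with setting $\sigma_j=0$.

For $\Lambda\ge2$, scaling by factors in $[1/\Lambda,\Lambda]$, or translating by at most $\Lambda$, changes norms by at most a factor $\Lambda^{2H}$. It therefore multiplies relative errors by at most $\Lambda^{4H}$. Fix a large tame $\Lambda_0$, to be specified at the end. We perform three steps with parameters $\Lambda_1,\Lambda_2,\Lambda_3$.

**Step 1: simplifying the denominator.** Scale $(\sigma,\tau)$ by $1/\Lambda_1$ in the XOR case, and scale $D$ by $1/\Lambda_1$ in the negation case. By (5), $Q$ now equals $Q_0$ up to relative error $\lesssim1/\Lambda_1$.

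**Step 2: removing $\tau$.** Let $\tau^\ast$ maximize $\|P|_{\tau=\tau^\ast}\|$ over $[-\Lambda_2,\Lambda_2]^{K-r}$, and put $P_0=P|_{\tau=\tau^\ast}$. Interpolation on an equally spaced grid in this cube gives

$$\|P(\sigma,\tau^\ast+\Lambda_2\tau,D,y)\|\lesssim\|P_0\|,$$

with a tame factor independent of $\Lambda_2$. After translating $\tau$ by $\tau^\ast$, the polynomial $P$ therefore equals $P_0$ up to relative error $\lesssim1/\Lambda_2$. The form $Q_0$ is unchanged.

**Step 3: isolating monomials.** Put $\Delta=\ln(4(H+1)^s\Lambda_0)$ and $\Gamma=4s(H+1)^2\Delta$. Scale each entry of $(\sigma,D,y)$ by $e^\gamma$, with independent uniform $\gamma\in[0,\Gamma]$. The factors are at most $\Lambda_3=e^\Gamma$, which is tame.

Fix one variable and the scalings of the others. Group the monomials of $P_0$ by their exponent in this variable. The logarithm of the largest absolute coefficient in a group is affine in $\gamma$, with a different integer slope for each group. Two given groups are thus within $\Delta$ of each other with probability at most $2\Delta/\Gamma$. The same holds for $Q_0$.

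By a union bound, some choice of scalings avoids all these events. For this choice, in each of $P_0$ and $Q_0$, one coefficient exceeds every other in absolute value by a factor $e^\Delta$. Indeed, the two largest monomials differ in some variable and would otherwise give two close groups. Each polynomial has at most $(H+1)^s$ monomials, so it equals its largest term up to relative error $1/(4\Lambda_0)$.

**Choosing the parameters.** Given $\Lambda_0$ and $\Lambda_3$, choose $\Lambda_2$ and then $\Lambda_1$, both tame, so large that the errors from Steps 2 and 1 remain below $1/(8\Lambda_0)$ after all later steps. Dividing $P$ and $Q$ by constants, we obtain monic monomials $P_\ast,Q_\ast$ in $(\sigma,D,y)$ with

$$\|P-P_\ast\|\le1/\Lambda_0,\qquad\|Q-Q_\ast\|\le1/\Lambda_0 .$$

The monomial $Q_\ast$ occurs in $Q_0$, which gives the second property. The middle bound in (5) persists with a larger tame factor, so every $\sigma_j$ divides $P_\ast$.

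Expanded in $(t,D,y)$, the polynomial $P_\ast$ has positive integer coefficients. For large enough $\Lambda_0$, each of its monomials therefore also occurs in $P$. Hence $P_\ast$ is a form of degree $H$ in $(N,D,y)$ with integer coefficients.

**Preserving the dimension bound.** The number $\rho(P/Q)$ is the rank of the coefficient matrix of the polynomials $T_\alpha=Q^{|\alpha|+1}\partial^\alpha(P/Q)$ with $|\alpha|=2H$. They satisfy

$$T_0=P,\qquad T_{\alpha+\mathbf e_i}=Q\,\partial_iT_\alpha-(|\alpha|+1)\,T_\alpha\,\partial_iQ .$$

Each minor of order $2H+1$ is thus an integer polynomial in the coefficients of $P$ and $Q$. By the recursion, its Lipschitz constant on the unit ball around $(P_\ast,Q_\ast)$ has a tame bound independent of $\Lambda_0$. Choose $\Lambda_0$ larger than twice this bound. All these minors vanish at $(P,Q)$. Their values at $(P_\ast,Q_\ast)$ are then integers of absolute value less than one, so they vanish too. ∎

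### C.5 Counting Derivatives

For a polynomial $p$, let $\delta(p)$ be the dimension of the span of $p$ and all its partial derivatives. We use four elementary facts.

- **(a)** Setting some of the $N$ variables to zero increases neither $\rho$ nor $\delta$, provided the denominator does not involve them. Derivatives of the restriction are restrictions of derivatives.
- **(b)** The quantity $\delta$ is multiplicative on polynomials in disjoint variables. A monomial with exponents $d_i$ has $\delta=\prod_i(d_i+1)$.
- **(c)** A Laurent monomial with two negative exponents has $\rho\ge2H+1$. Distributing the $2H$ derivatives between these two variables gives distinct nonzero monomials.
- **(d)** Suppose that $p$ is homogeneous of degree $d$, with $1\le d\le2H$, and does not involve the variable $w$. Then $\rho(p/w^d)=\delta(p)$, because each order of derivative of $p$ appears multiplied by its own power of $w$.

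**Lemma 4.** *Regard $N_1,D_1,\dots,N_k,D_k$ as variables. For $e\ge1$ and $\alpha\in\mathbb Z_{\ge0}^k$,*

$$\delta\big(F_{[k]}^e\,D^\alpha\big)\ge2^{k+1}-2 .$$

*Proof.* Setting every $N$ variable except $N_h$ to zero leaves the monomial $N_h^e\,D^\alpha\prod_{h'\ne h}D_{h'}^e$. If $e\ge2$, facts (a) and (b) give $\delta\ge3^k\ge2^{k+1}-2$. If some $\alpha_h\ge1$, that choice of $h$ gives $\delta\ge2^{k+1}$.

In the remaining case, the polynomial is $F_{[k]}$. Its derivatives include $F_T$ for every nonempty $T\subseteq[k]$ and $\prod_{h\in T}D_h$ for every proper subset $T$. These $2(2^k-1)$ polynomials have disjoint sets of monomials. ∎

**Proof of Proposition 1.** Write

$$R=P_\ast/Q_\ast=D^\omega y^\zeta\prod_j\sigma_j^{e_j},$$

where the integer entries of $\omega$ and $\zeta$ sum to zero. Let $F_j=\sigma_j\prod_hD_{jh}$, the polynomial of Lemma 4 for the $j$th part.

Select one index $h_j$ for each $j$, and set all other $N$ variables to zero. This leaves the Laurent monomial

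$$D^\omega y^\zeta\prod_j\big(N_{jh_j}/D_{jh_j}\big)^{e_j}.\tag{6}$$

By Lemma 3 and facts (a) and (c), it has at most one negative exponent for every selection.

Some entry of $(\omega,\zeta)$ is negative. In the XOR case, all entries would otherwise be zero, and (6) would have $r\ge2$ negative exponents. In the negation case, $R$ is polynomial in $(N,D)$, so every $\omega_{1h}\ge e_1\ge1$ and some entry of $\zeta$ must be negative.

Let $w$ be a variable with a negative entry. Its exponent in (6) is negative for every selection, so no other exponent ever is. Hence $\omega_{jh}\ge e_j$ whenever $D_{jh}\ne w$, and every $y$ variable other than $w$ has a nonnegative exponent.

*Suppose that $w$ is an entry of $y$.* Then $R=p/w^d$, where $d=\deg p\le H$ and $p$ is $\prod_jF_j^{e_j}$ times a monomial in $(D,y)$ not involving $w$. Facts (b) and (d) and Lemma 4 give

$$2H\ge\prod_{j=1}^r\big(2^{k_j+1}-2\big).$$

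This proves the negation case. In the XOR case, the product is at least $2X$.

*Suppose that $w=D_{j_0h_0}$.* Set $N_{j_0h}=0$ for $h\ne h_0$. The result again has the form $p/w^d$ with $d=\deg p\le H$. The variables of part $j_0$ contribute to $p$ a monomial divisible by $N_{j_0h_0}\prod_{h\ne h_0}D_{j_0h}$. Every other part contributes a polynomial covered by Lemma 4. Therefore

$$2H\ge2^{k_{j_0}}\prod_{j\ne j_0}\big(2^{k_j+1}-2\big).$$

The ratio $2^k/(2^{k+1}-2)$ decreases with $k$, so the right side is smallest for $j_0=1$, where it equals $2X$. This completes the proofs of Proposition 1 and Theorems 1 and 2. ∎

### C.6 Other Connectives

We prove Corollary 2. Complementing the output does not change head complexity, so Theorem 1 covers parity and its complement.

For any other $G$, the polynomial of $G$ over $\mathbb F_2$ contains a monomial of degree at least two. Choose one that is minimal under inclusion. Fix the arguments outside it to $0$ and all but two of the arguments inside it to $1$. The remaining function is AND, up to negating its inputs and output.

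Sherstov (2013) proves that there are two linear threshold functions on $n$ bits each whose conjunction has threshold degree $\Omega(n)$. Constants and linear threshold functions need at most one head, and threshold degree is a lower bound on $H^\ast$ (Viswanathan et al., 2026, Corollary 1 and Theorem 2). The supremum is therefore infinite. ∎
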